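# The Price of an Arbitrary Start in Minimax Prediction for Nonparametric Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-step prediction of $y_t=f(y_{t-1},\dots,y_{t-d})+e_t$ from $N$ observations. The function $f$ lies in a Barron class of radius $L$, the noise is Gaussian with variance $\sigma^2$, and the initial state is arbitrary. Juditsky and Delyon bounded the quadratic risk by $L\sigma\sqrt{\ln N/N}$ times a factor exponential in $dL^2/\sigma^2$. We show that the correct factor is
$$\Big(1+\frac{L}{\sigma\sqrt{\ln N}}\Big)^{d/2}.$$
Our upper and lower bounds agree, up to constants free of $L$, $\sigma$ and $N$, once $N$ is large and exceeds a power of $L/\sigma$. The square of this factor is attained in polynomial time. We also show that, at every fixed value of $L/\sigma$, nontrivial prediction requires a sample size superpolynomial in $d$.

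## 1 Introduction

Our subject is the prediction of the process
$$y_t=f(Y_{t-1})+e_t,\qquad Y_t=(y_t,\dots,y_{t-d+1})^T,\qquad t\ge1, \tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ is unknown, the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and $Y_0$ is any point of $\mathbb R^d$. A predictor $\hat f$ is a function of $(Y_0,y_1,\dots,y_N)$. Its mean squared error for $y_{N+1}$ exceeds $\sigma^2$ by $E(\hat f-f(Y_N))^2$. For a class $\mathcal F$ we therefore put
$$\mathcal R(\hat f)=\sup_{f\in\mathcal F,\;Y_0\in\mathbb R^d}E\big(\hat f-f(Y_N)\big)^2,\qquad \mathcal R_N^*=\inf_{\hat f}\mathcal R(\hat f).$$

### 1.1 Barron's class

We use the version of Barron's class [1] studied by Juditsky and Delyon [8].

**Definition 1.** *The class $\mathcal F=\mathcal F_N^d(L,\nu)$ consists of the real functions $f(x)=\int e^{i\omega^Tx}\hat F(d\omega)$ with*
$$\int|\hat F(d\omega)|\le L,\qquad \int_{|\omega|>\rho}|\hat F(d\omega)|\le N^\nu/\rho\quad\text{for all }\rho>0 .$$

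As in [8], the parameters $L,\nu,\sigma$ are known. We take $\nu\ge1$. The classes are nested, so the upper bounds for $\nu=1$ also cover smaller $\nu$. Write
$$s=L/\sigma,\qquad \Lambda=d\nu\ln N,\qquad \beta=s\sqrt{d/\ln N}.$$
The letters $c,C$ denote positive absolute constants, and $C_d$ denotes a constant depending only on $d$.

The main theorem of [8] states that, for large $N$,
$$\mathcal R_N^*\le C\,L(L+\sigma)\sqrt{\frac{d\Lambda}{N}}\;(2\pi)^{d/4}\exp\Big(\frac{d(s+1/2)^2}{4}\Big). \tag{2}$$
The lower bound in [8] matches (2) when $d=1$ and $s$ is of order one. The exponential comes from a Doeblin estimate of the mixing time.

Later work has reduced the role of mixing in two ways. Ziemann and Tu [14], Ziemann et al. [15] and, for mirror descent, Fort, Juditsky and Liang [5] move the mixing time into higher-order terms or into a burn-in condition. See also [9] for nonstationary starts under uniform ergodicity. Combined with the Doeblin estimate, such bounds become informative only when $\ln N$ is at least of order $ds^2$. In the other direction, Han, Jana and Wu [6] and Han, Jiang and Wu [7] dispense with mixing by averaging a sequential forecaster over the terminal segments of the sample. Their argument assumes stationarity.

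We determine the risk from an arbitrary start, including the range $\ln N\ll ds^2$. For large $N$, uniformly in $s\le N^{1/(8d)}$ and up to constants depending only on $d$,
$$\mathcal R_N^*\asymp\min\bigg\{L^2,\;L\sigma\sqrt{\frac{\nu\ln N}{N}}\Big(1+\frac{s}{\sqrt{\ln N}}\Big)^{d/2}\bigg\}. \tag{3}$$
The reason is that (1) can run, for $N$ steps, a clock whose period is about $\beta^d$. The part of $f$ needed at time $N$ may then be observed only once per period. The upper bound shows that nothing worse can occur.

Section 2 describes two sequential procedures. Section 3 turns them into predictors and states the upper and lower bounds. Section 4 contains the proofs.

## 2 Stochastic approximation algorithm

Consider observations
$$y_{j+1}=f(X_j)+e_{j+1},\qquad j=0,\dots,n-1,\quad n\ge2,$$
where $|f|\le L$ and $e_{j+1}\sim\mathcal N(0,\sigma^2)$ is independent of $(X_0,y_1,\dots,y_j,X_j)$. No ergodicity is assumed. Let $\phi=(\phi_1,\dots,\phi_M)^T$, $M\ge2$, be a dictionary with $|\phi_i|\le\sqrt2L$.

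**Assumption 1.** For some probability vector $\lambda^*$, the function $b=f-\phi^T\lambda^*$ satisfies $\sum_{j<n}Eb(X_j)^2\le L^2$.

Both procedures use the following form of defensive forecasting [13]. Let $I$ be a finite set. After $X_j$ is revealed, each $i\in I$ supplies a continuous function
$$z_j^i:[-\sqrt2L,\sqrt2L]\to[-3L,3L],$$
nonnegative at the left endpoint and nonpositive at the right one. The forecast $p_j$ is the smallest root of $\sum_iV_j^iz_j^i(p)=0$. Here $V_0^i=1$ and
$$V_{j+1}^i=V_j^i\exp\frac{2z_j^i(p_j)(y_{j+1}-p_j)-z_j^i(p_j)^2}{4\kappa},\qquad \kappa=\sigma^2+9L^2. \tag{4}$$

**Procedure A$(\mathcal W)$.** Let $I=\mathcal W$ be a finite subset of $(0,1]^n$. Its elements act as the time selection functions of [3]. For each $w\in\mathcal W$, run entropic mirror descent [10, 11] from the uniform vector:
$$p_j^w=\phi(X_j)^T\lambda_j,\qquad \lambda_{j+1,i}\propto\lambda_{j,i}\exp\{\eta w_j(y_{j+1}-p_j^w)\phi_i(X_j)\},$$
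$$\eta=\min\Big\{\frac1{4L^2},\frac1{L\sigma}\sqrt{\frac{\ln M}{\|w\|_1}}\Big\}.$$
Take $z_j^w(p)=w_j(p_j^w-p)$.

**Procedure B$(k)$.** Let $I$ index the $M^k$ averages $g=(\phi_{i_1}+\dots+\phi_{i_k})/k$. Put $\tau=2L\sqrt{\ln n/k}$ and take
$$z_j^g(p)=\operatorname{sign}(g(X_j)-p)\,(|g(X_j)-p|-\tau)_+ .$$

**Theorem 1.** *Let Assumption 1 hold and put $\delta_j=p_j-f(X_j)$. Procedure A$(\mathcal W)$ satisfies, for every $w\in\mathcal W$,*
$$\sum_{j<n}w_jE\delta_j^2\le C\Big(L\sigma\sqrt{\|w\|_1\ln M}+L^2\ln M+(L+\sigma)^2\ln|\mathcal W|\Big). \tag{5}$$
*Procedure B$(k)$ satisfies*
$$\sum_{j<n}E(|\delta_j|-2\tau)_+^2\le C(L+\sigma)^2k\ln M. \tag{6}$$

## 3 Main result

Define $H=d(1+s)^{2d}\ln^3N$ and
$$K=\begin{cases}\min\{1+s,\lceil\sqrt2\,\beta\rceil\}^d,&\ln N\ge d,\\ (1+s)^d,&\ln N<d.\end{cases}$$

**Algorithm 3.1.** If $s<N^{-1/2}$, return $0$. Otherwise put $n=\lfloor N/2\rfloor$ and proceed as follows.

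1. Let $\rho=N^{\nu+1}/L$ and $h=1/(N\sqrt{d(L^2+\sigma^2)})$. Choose an $h$-net $\Omega$ of the ball $\{|\omega|\le\rho\}$ with at most $(1+2\rho/h)^d$ points. The dictionary consists of $\pm\sqrt2L\cos\omega^Tx$ and $\pm\sqrt2L\sin\omega^Tx$, $\omega\in\Omega$.

2. Choose one of three procedures:
   - for $\hat f^{(1)}$, Procedure A with the single sequence $(1,\dots,1)$;
   - for $\hat f^{(2)}$, Procedure A with the family $\mathcal W^*$ of Section 4.2, which depends only on $(d,s,N)$;
   - for $\hat f^{(3)}$, Procedure B with $k=\big\lceil\frac L{L+\sigma}\sqrt{N\ln N/(K\Lambda)}\,\big\rceil$.

3. For each $j=0,\dots,n-1$, run the procedure afresh on $X_0=Y_{N-j},\dots,X_j=Y_N$ and record its last forecast $p_j$. Return the average of these $n$ forecasts.

The averaging in step 3 is that of [6, 7].

**Theorem 2.** *For all $L,\sigma>0$, $\nu\ge1$ and $N\ge8d$,*
$$\mathcal R(\hat f^{(1)})\le CK\Big(L\sigma\sqrt{\frac\Lambda N}+\frac{L^2\Lambda}N\Big), \tag{7}$$
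$$\mathcal R(\hat f^{(2)})\le CL\sigma\sqrt{\frac{K\Lambda}N}+C(L+\sigma)^2\frac{K(\Lambda+H)}N, \tag{8}$$
$$\mathcal R(\hat f^{(3)})\le CL(L+\sigma)\sqrt{\frac{K\Lambda\ln N}N}. \tag{9}$$

**Comments.**

1. The predictor $\hat f^{(1)}$ takes $N^{O(d\nu)}$ operations, as does that of [8]. Since $1+s\le(2\pi)^{1/4}e^{(s+1/2)^2/4}$, bound (7) already implies (2), and its dependence on $s$ is polynomial. We do not have polynomial-time implementations of $\hat f^{(2)}$ and $\hat f^{(3)}$.

2. We have $K=1$ when $\ln N\ge d\max(1,2s^2)$. In this range the disappearance of the mixing factor is to be expected from [5, 14, 15]. The main content of the theorem lies below it.

3. If $Y_0$ has the invariant law, the argument of [6, 7] and bound (5) give (7) with $K=1$. Thus the factor in (3) is caused by the initial state, and slow mixing alone does not produce it.

### 3.1 Lower bound

**Theorem 3.** *Let $N\ge C$, $\Lambda\le N^{1/8}$ and $s\le N^{1/8}$. Then*
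$$\mathcal R_N^*\ge c\min\{L^2,L\sigma\sqrt{\Lambda/N}\}. \tag{10}$$
*There is a number $\beta_0(d)$ such that, if in addition $\beta\ge\beta_0(d)$ and $s\le N^{1/(8d)}$, then*
$$\mathcal R_N^*\ge cL\sigma\sqrt{(c\beta)^d\Lambda/N}. \tag{11}$$

The constant $c$ in (11) is absolute. Hence the base $\beta$ in the definition of $K$, including its factor $\sqrt d$, is optimal up to an absolute constant.

**Corollary 1.** *Relation (3) holds for all $N\ge N_0(d,\nu)$ and all $L,\sigma$ with $s\le N^{1/(8d)}$.*

For short samples, no predictor does much better than zero, whose risk is at most $L^2$.

**Theorem 4.** *We have $\mathcal R_N^*\ge L^2/32$ in each of the following cases:*

*(a) for some integer $q\ge2$, we have $s\ge Cq\sqrt{d\ln q}$, $N<q^d$ and $N^\nu\ge Cdq$;*

*(b) $s>0$ is arbitrary, $d\ge d_0(s)$ and $N\le\exp(d^{1/6})$.*

**Comment.** Let $N_*$ be the sample size from which on $\mathcal R_N^*<L^2/32$. For fixed $d,\nu$ with $d\nu>1$, bound (9) and part (a) give $N_*=s^{d+o(1)}$ as $s\to\infty$. Bound (2) requires about $\exp(ds^2/2)$ observations. For fixed $s$ and large $d$, our results place $N_*$ between $\exp(d^{1/6})$ and $(1+s)^{d+o(d)}$, and we leave this gap open. In particular, Barron's class does not remove the curse of dimensionality from this prediction problem.

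## 4 Proofs

Dividing the process by $\sigma$ maps $\mathcal F_N^d(L,\nu)$ onto $\mathcal F_N^d(s,\nu)$. We therefore take $\sigma=1$ and $L=s$ throughout.

### 4.1 Proof of Theorem 1

**Step 1.** Fix $i$ and $j$, and write $z=z_j^i(p_j)$, $x=z/(2\kappa)$ and $u=-x\delta_j$. Since $|z|,|\delta_j|\le3L$, we have $|u|\le1/2$. The conditional expectation of the exponential in (4) is
$$\exp(u+x^2/2-\kappa x^2)\le\exp(u-u^2)\le1+u.$$
By the choice of $p_j$, the sum $\sum_iV_j^i$ is therefore a supermartingale. Jensen's inequality gives $E\ln V_n^i\le\ln|I|$, that is,
$$\sum_jE\big[-2z_j^i(p_j)\delta_j-z_j^i(p_j)^2\big]\le4\kappa\ln|I|. \tag{12}$$

**Step 2.** Consider Procedure A. Fix $w$ and let $\delta_j^w=p_j^w-f(X_j)$, $b_j=b(X_j)$ and $D_j=\mathrm{KL}(\lambda^*\|\lambda_j)$. With $v=\eta w_j(e_{j+1}-\delta_j^w)$, Hoeffding's lemma gives
$$D_{j+1}-D_j\le v(\delta_j^w+b_j)+L^2v^2 .$$
Since $\eta L^2\le1/4$ and $w_j\le1$,
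$$E(D_{j+1}-D_j)\le\eta w_jE\big[-\tfrac14(\delta_j^w)^2+\tfrac12b_j^2+\eta L^2\big].$$
Summing and using $D_0\le\ln M$, we get
$$\sum_jw_jE(\delta_j^w)^2\le4\eta^{-1}\ln M+4\eta L^2\|w\|_1+2L^2 .$$
The bracket in (12) is at least $w_j(\delta_j^2-(\delta_j^w)^2)$, because $w_j^2\le w_j$. Adding the two bounds and substituting $\eta$ proves (5).

**Step 3.** Consider Procedure B. Fix $g$ and put $z_j=z_j^g(p_j)$ and $\xi_j=(|g-f|(X_j)-\tau)_+$. From $z_j(g(X_j)-p_j)=z_j^2+\tau|z_j|$ we obtain
$$-2z_j\delta_j-z_j^2\ge z_j^2-2|z_j|\xi_j\ge\tfrac12z_j^2-2\xi_j^2 .$$
Also $(|\delta_j|-2\tau)_+\le|z_j|+\xi_j$. By (12), the left side of (6) is at most $C\kappa k\ln M+C\sum_jE\xi_j^2$ for every $g$.

Following Maurey's sampling argument (see [1]), draw the $k$ terms of $g$ independently from $\lambda^*$. At each $x$, Hoeffding's inequality gives $P(|g(x)-\phi(x)^T\lambda^*|>\tau)\le2/n$. The average of $\xi_j^2$ over $g$ is thus at most $2b(X_j)^2+36L^2/n$. This proves (6). ∎

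### 4.2 Proof of Theorem 2

If $L<N^{-1/2}$, the zero predictor has risk at most $L^2\le L/\sqrt N$, which suffices. Assume $L\ge N^{-1/2}$. Let $P$ be the transition kernel of $(Y_t)$, let $\mu_t$ be the law of $Y_t$, and let $\varphi$ be the standard normal density.

**Step 1. The dictionary.** We have $2\rho/h\le N^{\nu+3}$, so $\ln M\le C\Lambda$. Write
$$f(x)=\int\cos(\omega^Tx+\theta(\omega))\,|\hat F(d\omega)|.$$
Discard the frequencies with $|\omega|>\rho$, and move each remaining one to a nearest point of $\Omega$. Since $|\cos\theta|+|\sin\theta|\le\sqrt2$ and the dictionary is symmetric, the result is $\phi^T\lambda^*$ for a probability vector $\lambda^*$. The error satisfies $|b(x)|\le L/N+Lh|x|$.

If the initial law has the form $\mu P^d$, then $E|Y_j|^2\le d(L^2+1)$ for all $j\ge0$. Hence $Eb(Y_j)^2\le4L^2/N^2$, and Assumption 1 holds for every such initial law.

**Step 2. A representation of the marginal laws.** Let $\mathcal V\subset[0,1]^n$ be the set of sequences
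$$v_j=\mu P^{\,n-1-j}g,\qquad 0\le j<n,$$
as $f$ ranges over $\mathcal F$, $\mu$ over probability measures, and $g$ over Borel functions with values in $[0,1]$. We claim that there are a measure $\Gamma$ of mass at most $K$, sequences $v(a)\in\mathcal V$, and probability laws $\pi_a$ of the form $\mu P^d$, such that
$$\mu_{N-j}=\int v_j(a)\,\pi_a\,\Gamma(da)+\mu_j',\qquad 0\le j<n, \tag{13}$$
where each $\mu_j'$ is a nonnegative measure of mass at most $C/N$.

We first find $\alpha\in(0,1]$, a Markov kernel $Q$ and a measure $\gamma$ with
$$P^d\ge\alpha Q,\qquad Q(x,\cdot)\le\gamma\ \text{ for all }x,\qquad\gamma(\mathbb R^d)\le K. \tag{14}$$
Let $\gamma_0$ have density $\prod_{i=1}^d\sup_{|m|\le L}\varphi(z_i-m)$. Then $P^d(x,\cdot)\le\gamma_0$, and the mass of $\gamma_0$ is at most $S=(1+L)^d$. If $K=S$, take $\alpha=1$, $Q=P^d$ and $\gamma=\gamma_0$.

Otherwise $\ln N\ge d$ and $K=q^d$ with $q=\lceil\sqrt2\beta\rceil$. Split $[-L,L]$ into $q$ intervals of half-length $u=L/q$, and let $m(x)$ be the centre of the interval containing $f(x)$. Then
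$$\varphi(y-f(x))\ge\varphi(|y-m(x)|+u)=\alpha_1\tilde\varphi(y-m(x)),$$
where $\tilde\varphi$ is a probability density. By Jensen's inequality,
$$\alpha_1=E\exp(-u|e_1|-u^2/2)\ge\exp(-u\sqrt{2/\pi}-u^2/2)\ge\exp(-u^2-1/\pi).$$
Let $Q$ be the $d$-step kernel of the autoregression with mean function $m(\cdot)$ and noise density $\tilde\varphi$. Its density is at most $\prod_i\sum_m\tilde\varphi(z_i-m)$, where the sum runs over the $q$ centres. This product defines a measure $\gamma$ of mass $q^d$. Since $du^2\le\frac12\ln N$, relations (14) hold with $\alpha=\alpha_1^d\ge N^{-5/6}$.

As in Nummelin's splitting [12], write $P^d=\alpha Q+(1-\alpha)R$ with $R$ a Markov kernel. Put $\ell=\lfloor N/(2d)\rfloor-1\ge N/(4d)$. Expand $(P^d)^\ell$ according to the last occurrence of $Q$. For $t>N/2$ this gives
$$\mu_t=\sum_{l=0}^{\ell-1}\alpha(1-\alpha)^l\mu_{t-d(l+2)}QR^lP^d+(1-\alpha)^\ell\mu_{t-d(\ell+1)}R^\ell P^d .$$
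The last term vanishes if $\alpha=1$. Otherwise its mass is at most $\exp(-N^{1/6}/(4\ln N))\le C/N$.

Write $Q(x,dz)=g_z(x)\gamma(dz)$ with $0\le g_z\le1$. Then (13) holds with $a=(l,z)$ and
$$\Gamma(da)=\alpha(1-\alpha)^l\gamma(dz),\qquad\pi_a=(R^lP^d)(z,\cdot),\qquad v_j(a)=\mu_{N-j-d(l+2)}(g_z).$$

**Step 3. The family $\mathcal W^*$.** If $S>N$, then $H\ge N$ and (8) holds for every predictor bounded by $\sqrt2L$. In that case take $\mathcal W^*=\{(1,\dots,1)\}$.

Let $S\le N$. We construct $\mathcal W^*\subset(0,1]^n$ with $\ln|\mathcal W^*|\le CH$ such that every $v\in\mathcal V$ satisfies
$$v_j\le w_j\le v_j+1/N\quad(0\le j<n)\qquad\text{for some }w\in\mathcal W^*. \tag{15}$$

Fix $f,\mu,g$ and work in $L_2(\gamma_0)$. For $t\ge d$, the kernel $P^t$ has a $\gamma_0$-density with values in $[0,1]$ and integral one. Its squared Hilbert–Schmidt norm is therefore at most $S$. The singular value decomposition gives $P^d=F+F'$ with $\operatorname{rank}F\le4S$ and $\|F'\|\le1/2$.

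Put $m=\lceil6\log_2N\rceil$ and $G=P^{dm}$. The operator
$$G_1=G-(F')^m=\sum_{i=0}^{m-1}P^{di}F(F')^{m-1-i}$$
has rank at most $4Sm$, and $\|G-G_1\|\le N^{-6}$. Choose a subspace of dimension $D=\lceil8Sm\rceil$ containing the ranges of $G_1$ and its adjoint, and fix an orthonormal basis of it. Round the $D\times D$ matrix of $G_1$ to multiples of $N^{-6}/D$. The resulting operator $\tilde G$ satisfies $\|\tilde G-G\|\le2N^{-6}$.

Every power of $G$ has norm at most $\sqrt S$. Expanding $(G+(\tilde G-G))^k$ shows that, for $k\le N$,
$$\|\tilde G^k-G^k\|\le\sqrt S\big((1+2\sqrt SN^{-6})^k-1\big)\le4N^{-4}.$$
For $d\le i<d+dm$, let $a_i$ be the $\gamma_0$-density of $\mu P^i$. Then $\|a_i\|\le1$, $\|g\|\le\sqrt N$ and $\mu P^{i+kdm}g=\langle a_i,G^kg\rangle$. Project $a_i$ and $g$ onto the subspace and round their coordinates to the same grid, obtaining $\tilde a_i$ and $\tilde g$. For $1\le k\le N$,
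$$|\langle a_i,G^kg\rangle-\langle\tilde a_i,\tilde G^k\tilde g\rangle|\le4N^{-7/2}+2N^{-11/2}(\sqrt N+2)\le\frac1{2N}.$$

Record the rounded matrix, the rounded coordinate vectors, and the values $\mu P^tg$ for $t<d+dm$, also rounded. This record determines $v$ to within $1/(2N)$ without reference to the basis. It consists of
$$D^2+D(dm+1)+d(m+1)\le CdS^2\ln^2N$$
numbers, each with at most $N^C$ possible values. For each record that occurs, set $w_j=\max\{1/N,\sup v_j\}$, with the supremum over sequences having that record. These sequences $w$ form the required family.

**Step 4. Conclusion.** Let $r_j(x)=E(\delta_j^2\mid X_0=x)\le9L^2$ be the risk at step $j$ of the chosen procedure, run on the chain started at $x$. By convexity, the Markov property and (13),
$$E(\hat f-f(Y_N))^2\le\frac1n\sum_j\mu_{N-j}(r_j)\le\frac1n\int\sum_jv_j(a)\pi_a(r_j)\,\Gamma(da)+\frac{CL^2}N. \tag{16}$$
By Step 1, Theorem 1 applies under each initial law $\pi_a$.

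For $\hat f^{(1)}$, use $v_j\le1$ and (5). Since $\Gamma$ has mass at most $K$, this gives (7).

For $\hat f^{(2)}$, relations (15) and (5) bound the integrand in (16) by
$$CL\sqrt{\Lambda(\|v(a)\|_1+1)}+C(L+1)^2(\Lambda+H).$$
Taking total masses in (13) gives $\int\|v(a)\|_1\Gamma(da)\le n$. As $K\le S\le N$, the Cauchy–Schwarz inequality yields
$$\int\sqrt{\|v(a)\|_1+1}\;\Gamma(da)\le\sqrt{K(n+K)}\le\sqrt{2KN}.$$
This proves (8).

For $\hat f^{(3)}$, use $\delta_j^2\le8\tau^2+2(|\delta_j|-2\tau)_+^2$ in the middle expression of (16). Apply (13) and (6) to the second summand only. The risk is then at most
$$CL^2\frac{\ln N}k+C(L+1)^2\frac{Kk\Lambda}N .$$
If the quantity rounded up in the definition of $k$ is at least one, this gives (9). Otherwise the right side of (9) exceeds $CL^2$ and the bound is trivial. ∎

### 4.3 Proof of Theorem 3

Write $[f]_i=\int|\omega|^i|\hat F(d\omega)|$ for $i=0,1$. These quantities are subadditive and translation invariant, and
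$$[fg]_0\le[f]_0[g]_0,\qquad[fg]_1\le[f]_0[g]_1+[f]_1[g]_0 .$$
A real function with $[f]_0\le L$ and $[f]_1\le N^\nu$ belongs to $\mathcal F$.

Fix smooth even functions $\psi,\zeta:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$. Let $\psi=1$ on $[-1/4,1/4]$. Let $\zeta$ be the autocorrelation of a nonnegative bump, normalized by $\zeta(0)=1$. Then $[\zeta]_0=1$ and, for vectors $u$ of any dimension,
$$\prod_i\zeta(u_i)\ge1-C|u|^2. \tag{17}$$

**Step 1. A signal observed once per period.** Let $T\le N^{1/4}$ be a positive integer and put
$$k=\big\lceil5L\sqrt{N/(T\Lambda)}\,\big\rceil,\qquad\epsilon^2=L^2/(4k).$$
The assumptions give
$$\epsilon^2\ge\tfrac1{40}\min\{L^2,L\sqrt{T\Lambda/N}\},\qquad d\epsilon^2\le N^{-1/16},\qquad k\le N^{5/8}. \tag{18}$$
The grid $2\sqrt{\ln N}\,\{1,\dots,\lceil N^{3\nu/4}\rceil\}^d$ contains $k$ disjoint sets $\Omega_j$ of a common size $M_0$, with $\ln M_0\ge\Lambda/10$. Take independent uniform variables $\omega_j\in\Omega_j$ and $\theta_j\in[0,2\pi]$, and set
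$$g(x)=\frac L{2k}\sum_{j=1}^k\cos(\omega_j^Tx+\theta_j).$$
Then $[g]_0\le L/2$ and $[g]_1\le2N^{3/16+3\nu/4}\le N^\nu/2$. For each fixed $x$, the variable $g(x)$ is centred and sub-Gaussian with variance proxy $\epsilon^2$. Moreover,
$$Eg(x)^2=\epsilon^2/2,\qquad Eg(x)^4\le3\epsilon^4/4,\qquad E\exp\{g(x)^2/(4\epsilon^2)\}\le\sqrt2 .$$

Given a Borel function $\chi:\mathbb R^d\to[0,1]$, define the auxiliary process
$$u_{t+1}=\mathbf 1\{T\mid N-t\}\,\chi(U_t)g(U_t)+e_{t+1},\qquad U_t=(u_t,\dots,u_{t-d+1})^T,\quad U_0=0. \tag{19}$$
In Steps 2 and 3 we prove that every statistic $\hat g=\hat g(u_1,\dots,u_N)$ satisfies
$$P(|\hat g-g(U_N)|\ge\epsilon/4)\ge1/400. \tag{20}$$

**Step 2. An information bound.** We show by induction that $Eg(U_t)^2\le4\epsilon^2$. Compare the joint law of $g$ and $(u_1,\dots,u_t)$ with the law in which the last $\min(d,t)$ drift terms are removed. Under the second law, $U_t$ is independent of $g$. By the induction hypothesis, the Kullback–Leibler divergence of the first law from the second is at most $2d\epsilon^2$. The entropy inequality $E_P\xi\le\mathrm{KL}(P\|Q)+\ln E_Qe^\xi$ gives
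$$Eg(U_t)^2/(4\epsilon^2)\le2d\epsilon^2+\ln\sqrt2\le1,$$
which completes the induction.

Put $\mathcal D=(u_1,\dots,u_{N-d})$, and let $Z\sim\mathcal N(0,I_d)$ be independent of everything else. By the same comparison and Pinsker's inequality, the laws of $(g,\mathcal D,U_N)$ and $(g,\mathcal D,Z)$ differ by at most $N^{-1/32}$ in total variation.

The sample contains at most $N/T$ drift terms. Comparison with pure noise bounds the mutual information:
$$I\big((\omega_j,\theta_j)_{j\le k};\mathcal D\big)\le2N\epsilon^2/T\le k\Lambda/50 .$$

**Step 3. Proof of (20).** Given $\mathcal D$, draw an independent copy $(\omega_j',\theta_j')_{j\le k}$ from the posterior, and let $g'$ be the corresponding function. The $\omega_j$ are independent, so $\sum_jI(\omega_j;\mathcal D)\le k\Lambda/50$. Fano's inequality gives
$$\sum_jP(\omega_j'=\omega_j)\le\frac{k\Lambda/50+k\ln2}{\ln M_0}\le\frac k4 .$$
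For grid points $\omega,\omega'$ and any phases, the Gaussian characteristic function gives
$$E_Z\cos(\omega^TZ+\theta)\cos(\omega'^TZ+\theta')\le\tfrac12\mathbf 1\{\omega=\omega'\}+N^{-2}.$$
Hence $Eg(Z)g'(Z)\le\epsilon^2(1/8+kN^{-2})\le\epsilon^2/4$.

The difference $X=g(Z)-g'(Z)$ therefore has $EX^2\ge\epsilon^2/2$ and $EX^4\le12\epsilon^4$. By the Paley–Zygmund inequality, $P(|X|\ge\epsilon/2)\ge1/192$. Given $(\mathcal D,Z)$, the functions $g$ and $g'$ have the same law. So any function of $(\mathcal D,Z)$ misses $g(Z)$ by at least $\epsilon/4$ with probability at least $1/384$. The total variation bound of Step 2 now gives (20).

With $T=1$ and $\chi=1$, process (19) is model (1) with $f=g\in\mathcal F$. Thus (18) and (20) prove (10).

**Step 4. A counter.** Fix an integer $q\ge2$. For $t=id+l$ with $i\in\mathbb Z$ and $0\le l<d$, define $a_t$ by
$$|a_t|=\begin{cases}q,&q^{l+1}\mid i,\\ \lfloor i/q^l\rfloor\bmod q,&\text{otherwise},\end{cases}\qquad a_t<0\iff l=0 .$$
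The sequence lists the base-$q$ digits of successive integers. The sign marks the lowest digit, and the value $q$ stands for a zero that has just produced a carry. With $a'=a_{t-1}$ and $a''=a_{t-d}$, addition with carry reads
$$a_t=a''-q\mathbf 1\{a''=q\}+q\mathbf 1\{a''=-q\}-\mathbf 1\{a''<0\}+\mathbf 1\{a''\ge0\}\mathbf 1\{|a'|=q\}. \tag{21}$$
Let $A_t=(a_t,\dots,a_{t-d+1})^T$. The window $(q,\dots,q,-q)^T$ occurs exactly when $l=d-1$ and $q^d\mid i$. After a shift of time we may therefore assume that $A_t=A_N$ if and only if $dq^d\mid N-t$.

We extend (21) to real arguments. Replace the indicator of a set $J\subset\{-q,\dots,q\}$ by $\sum_{j\in J}\psi(u-j)$. Replace the linear term by
$$u\,\psi(u/(8q))-\sum_{|j|\le q}(u-j)\psi(u-j),$$
which equals $j$ whenever $|u-j|\le1/4$ and $|j|\le q$. Each of the five resulting terms has $[\cdot]_0$ and $[\cdot]_1$ at most $Cq$.

Rescaling by any $\Delta>0$ gives a function $f_0$ on $\mathbb R^d$ such that, for an absolute constant $C_0\ge1$,
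$$[f_0]_0\le C_0q\Delta,\qquad[f_0]_1\le C_0q,\qquad f_0(x)=\Delta a_{t+1}\ \text{ if }\ \|x-\Delta A_t\|_\infty\le\Delta/4. \tag{22}$$

**Step 5. A second clock of small amplitude.** This step supplies the factor $\sqrt d$ in $\beta$. It is a Euclidean version of the existence argument for positioning sequences (see [2]).

Let $\varrho=10^{-4}$ and choose a prime $T_1$ with $2d^{d/2+1}<T_1\le4d^{d/2+1}$. We claim that there is a $T_1$-periodic sequence $b_t\in[-1/8,1/8]$ whose windows $B_t=(b_t,\dots,b_{t-d+1})^T$ satisfy
$$|B_t-B_{t'}|\ge4\varrho\quad\text{whenever }t\not\equiv t'\pmod{T_1}.$$

Take the entries of one period independent and uniform. For $t\not\equiv t'$, the $d$ pairs $\{t-i,t'-i\}$ are distinct edges of a cycle of length $T_1>d$, so they form a forest. Conditioning on one root per component shows that $B_t-B_{t'}$ has density at most $4^d$. Therefore
$$P(|B_t-B_{t'}|<4\varrho)\le(16\varrho)^d(2\pi e/d)^{d/2}\le p:=(70\varrho)^dd^{-d/2}.$$
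Each of these events shares variables with at most $D=2d^2T_1$ of them, itself included. By the Lovász local lemma, all can be avoided if $epD\le1$. Here $epD\le8ed^3(0.007)^d<1$, which proves the claim.

Fix such a sequence. Choose a smooth $\mathbb Z^d$-periodic function $f_1$ equal to $b_{t+1}$ on the ball of radius $\varrho$ about each $B_t$. It depends only on $d$, so $[f_1]_0,[f_1]_1\le C_d$.

**Step 6. Embedding (19) in the autoregression.** By taking $\beta_0(d)$ large, we may assume that both $L/\sqrt{\ln N}$ and $N$ exceed any required function of $d$. Put $\Delta=6\sqrt{\ln N}/\varrho$. Let $q$ be the largest power of two with $C_0q\Delta\le L/4$. The periods $dq^d$ and $T_1$ are coprime. Their product $T$ exceeds $d$ and satisfies
$$(c\beta)^d\le(q\sqrt d)^d\le T\le C_dN^{1/8}\le N^{1/4}.$$

Set $m_t=\Delta(a_t+b_t)$ and $M_t=\Delta(A_t+B_t)$. With $g$ from Step 1, define
$$\chi(x)=\prod_{i=1}^d\zeta\Big(\frac{\sqrt d\,x_i}{\varrho\Delta}\Big),\qquad f(x)=f_0(x)+\Delta f_1(x/\Delta)+(\chi g)(x-M_N).$$
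Since $[\chi]_0=1$ and $[\chi]_1\le C_d/\Delta$, we have
$$[f]_0\le L/4+C_d\Delta+L/2\le L,\qquad[f]_1\le C_dN^{1/8}+N^\nu/2\le N^\nu .$$
Thus $f\in\mathcal F$ for every realization of $g$.

If $T\nmid N-t$, then $|M_t-M_N|\ge4\varrho\Delta$. Indeed, either $A_t\ne A_N$ and some coordinate differs by at least $3\Delta/4$, or $A_t=A_N$ and Step 5 applies. The function $\chi$ vanishes outside the ball of radius $\varrho\Delta/2$. Consequently,
$$f(M_t+x)=m_{t+1}+\mathbf 1\{T\mid N-t\}\chi(x)g(x)\qquad\text{for }|x|\le\varrho\Delta. \tag{23}$$

Start (1) at $Y_0=M_0$, and drive (1) and (19) by the same noise. On the event $\mathcal E=\{\max_{t\le N}|U_t|\le\varrho\Delta\}$, induction with (23) gives $Y_t=M_t+U_t$ for all $t\le N$.

Because $T>d$, each $U_t$ contains at most one drift term. When $T\mid N-t$, it contains none and is independent of $g$. Each drift term therefore exceeds $3\sqrt{\ln N}$ in absolute value with probability at most $2N^{-9/2}$. The noise part of $U_t$ exceeds $3\sqrt{\ln N}$ in norm with probability at most $2^{d/2}N^{-9/4}$. Together with (17), this gives
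$$P(\mathcal E^c)+P(\chi(U_N)<1/2)\le C_d/N+C_d/\ln N\le1/800 .$$

Given a predictor $\hat f$, apply (20) to
$$\hat g=\frac{\hat f(M_0,m_1+u_1,\dots,m_N+u_N)-m_{N+1}}{\chi(U_N)},$$
with $\hat g=0$ if the denominator vanishes. By (23), we have $|\hat f-f(Y_N)|\ge\epsilon/8$ with probability at least $1/800$. The risk averaged over $g$ is thus at least $c\epsilon^2$. Since $T\Lambda/N\le1\le L^2$, bound (11) follows from (18). ∎

### 4.4 Proof of Theorem 4

In both cases we construct $f_\pm\in\mathcal F$, a common initial state, and an event of probability at least $1/2$ for the noise. On this event the two trajectories coincide up to time $N$, and $f_+(Y_N)-f_-(Y_N)\ge L/2$. The average of the two risks is then at least $\frac12(L/4)^2=L^2/32$.

**Case (a).** Take the counter (22) with $\Delta=L/(2C_0q)$, and start at $\Delta A_0$. Put
$$f_\pm(x)=f_0(x)\pm\frac L2\prod_{i=1}^d\zeta(x_i/\Delta-A_{N,i}).$$
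Then $[f_\pm]_0\le L$ and $[f_\pm]_1\le Cdq\le N^\nu$. Since $N<q^d$, we have $A_t\ne A_N$ for $0\le t<N$.

If $|e_t|\le\Delta/4$ for all $t\le N$, both trajectories equal $\Delta a_t+e_t$. This condition fails with probability at most $2q^de^{-\Delta^2/32}$. By (17), the product at time $N$ is at least $1/2$, except with a further probability $Cd/\Delta^2$. As $\Delta^2$ is at least a large multiple of $d\ln q$, the two probabilities add up to at most $1/2$.

**Case (b).** Let $r=\lceil d^{1/6}\rceil$ and let $p_1<\dots<p_r$ be the first $r$ odd primes. Then $\prod_ip_i\ge3^r>N$ and $p_r\le Cr\ln r$. Put
$$m=\lfloor d/p_r\rfloor\ge cr^5/\ln r,\qquad\Delta=\frac L{2r[\psi]_0},\qquad\ell_i(x)=\frac1{m\Delta}\sum_{l=1}^mx_{lp_i}-\sum_{j\ne i}\frac1{p_j},$$
$$f_\pm(x)=\Delta\sum_{i=1}^r\psi(\ell_i(x)-1)\pm\frac L2\prod_{i=1}^r\zeta(\ell_i(x)-1).$$
Each $\ell_i$ has gradient of norm $1/(\Delta\sqrt m)$. Hence $[f_\pm]_0\le L$, and $[f_\pm]_1\le Cr^2/\sqrt m\le1$ for large $d$.

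Let $b_{i,t}=\mathbf 1\{p_i\mid N+1-t\}$ and $\tilde y_t=\Delta\sum_ib_{i,t}+e_t$, with $e_t=0$ for $t\le0$. Start both processes at the window $\tilde Y_0$. We have $b_{i,t-lp_i}=b_{i,t}$. For $j\ne i$, the average of $b_{j,t-lp_i}$ over $1\le l\le m$ is within $1/m$ of $1/p_j$. So $\xi_{i,t}=\ell_i(\tilde Y_{t-1})-b_{i,t}$ is Gaussian, with mean at most $r/m$ in absolute value and variance at most
$$1/(m\Delta^2)\le C\ln r/(L^2r^3).$$

Let $c_1>0$ be a small absolute constant. For large $d$, all the $\xi_{i,t}$ with $1\le t\le N+1$ satisfy $|\xi_{i,t}|\le c_1/\sqrt r$, except with probability at most
$$2r(e^r+1)\exp(-cL^2r^2/\ln r).$$
This is below $1/2$ for $d\ge d_0(L)$.

On this event $\psi(\ell_i(\tilde Y_{t-1})-1)=b_{i,t}$. For $1\le t\le N$ some $b_{i,t}$ is zero, so the product in $f_\pm(\tilde Y_{t-1})$ vanishes. By induction, both trajectories equal $\tilde y_t$ up to time $N$. At $t=N+1$ all $b_{i,t}$ equal one, and (17) shows that the product is at least $1/2$. ∎

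### 4.5 Proof of Corollary 1

The lower bound follows from (10) when $\beta<\beta_0(d)$, and from (11) otherwise.

For the upper bound, the zero predictor gives $L^2$, and $K\le C_d(1+s/\sqrt{\ln N})^d$. If $s\le1$, then $K\le2^d$ and (7) suffices. If $1<s\le N^{1/(8d)}$, the ratio of the second term of (8) to the first is at most
$$C_{d,\nu}\,s^{1+5d/2}N^{-1/2}\ln^3N\le C_{d,\nu}N^{-1/16}\ln^3N .$$
This is below one for $N\ge N_0(d,\nu)$, so (8) gives the result. ∎
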